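# Arbitrarily Slow Convergence of Sequential Quadratic Programming with Powell's Damped BFGS Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rate of convergence of the Han–Powell method, that is, sequential quadratic programming (SQP) with the damped BFGS update and an $\ell_1$ line search. Powell proved that convergent unit-step runs are R-superlinear, under boundedness conditions on the quasi-Newton matrices. We show that without such conditions no rate can be guaranteed. Given any sequence tending to zero, we construct one smooth constraint in the plane, arbitrarily close to a linear one, with the following property. For every objective with a regular constrained minimizer at the origin, an open set of initial points and matrices produces iterates that converge to this minimizer more slowly than the given sequence. Every unit step is accepted, whatever the penalty rule, and the conclusion holds on every sample path of the SPIDER gradient estimator. We also show that bounded matrices do not give Q-superlinear convergence, even over a prescribed number of steps. Finally, we give a three-variable polynomial problem on which the method converges only linearly.

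## 1 Introduction

Many SQP methods maintain a positive-definite approximation $B^k$ of the Lagrangian Hessian, so that each subproblem is convex. The standard device is the damped BFGS update of Powell [14, 15], combined with the exact-penalty line search of Han [10]. The same ingredients now appear in stochastic methods. Tiwari and Ansary [17] combine them with the SPIDER estimator [8] and with quadratic constraint models, and prove that their method eventually takes only SQP steps. Its asymptotic speed is therefore that of a damped quasi-Newton SQP iteration. Like much of the literature, their analysis assumes uniform spectral bounds on $B^k$.

Such bounds concern quantities that the algorithm itself generates. For unconstrained strongly convex problems they are unnecessary: BFGS with a Wolfe line search converges superlinearly from every positive-definite initial matrix [13]. Byrd and Nocedal [4] extended this theory to reduced-Hessian methods. For full-space SQP, local Q-superlinear convergence is known when the Lagrangian Hessian is positive definite and the initial matrix is close to it [2, 9]. For the damped update, Powell [15] obtained R-superlinear convergence, assuming unit steps, convergent iterates and boundedness conditions on the matrices. This leaves two basic questions. Is every run that converges to a regular minimizer superlinear? When the matrices are bounded, is the rate Q-superlinear?

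The negative results known to us do not answer these questions. Powell [16] observed severe ill-conditioning in computations. Chamberlain [5] gave cycling examples, and Dai [6, 7] and Mascarenhas [12] constructed nonconvergent BFGS runs for nonconvex unconstrained problems. Byrd [3] and Yuan [19] showed that reduced-Hessian methods need not be one-step Q-superlinear, and Wu, Wang and Hu [18] recently did so for the primal iterates of stabilized SQP. These last three examples do not use the damped update.

We answer both questions in the negative:

- **Arbitrarily slow convergence** (Theorem 4.1). The method can converge to a regular minimizer more slowly than any prescribed rate, from an open set of initial data. This happens with two variables and one nearly linear constraint, even when the Lagrangian Hessian is the identity. If the limit point is not a KKT point for the chosen objective, the same constraint still attracts an open set of runs to it.
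- **No Q-rate** (Theorem 4.2). For every $J$, the rate can fail to be $J$-step Q-superlinear although $B^0=I$, the starting point is arbitrarily close to the solution, and the matrices stay bounded.
- **A polynomial example** (Theorem 5.1). With objective $\frac12\|x\|^2$ and two constraints of degree at most three, the error ratio can tend to $3/4$.

All steps in these runs have unit length, so the Maratos effect plays no role. The first and third results come from a feedback loop. A large matrix produces a large multiplier, the multiplier magnifies the curvature of the constraint, and damping converts the resulting negative curvature into a still larger matrix.

Self-similar runs are a familiar tool from [6, 7, 12]. To make such a run attracting, we use the second derivatives of the constraint as periodic feedback gains. The control-theoretic idea needed for this is due to Artstein and Weiss [1].

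Section 2 fixes terminology and Section 3 states the method. Section 4 proves the first two results, Section 5 gives the polynomial example, and Section 6 discusses their scope.

## 2 Preliminaries

We consider

$$(P):\qquad \min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad h(x)=0,$$

where $h:\mathbb R^n\to\mathbb R^m$ has Jacobian $J_h$, and $\mathcal L(x,\lambda)=F(x)+\lambda^\top h(x)$. A KKT point $x^\star$ with multiplier $\lambda^\star$ is a *regular minimizer* if $J_h(x^\star)$ has full row rank and $\nabla^2_{xx}\mathcal L(x^\star,\lambda^\star)$ is positive definite on its null space. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

Convergence is *R-superlinear* if $\|x^k-x^\star\|^{1/k}\to0$. It is *$J$-step Q-superlinear* if $\|x^{k+J}-x^\star\|/\|x^k-x^\star\|\to0$.

The method may use an estimate $g^k$ of $\nabla F(x^k)$. For a finite sum $F=\frac1N\sum_iF_i$, the SPIDER estimator is exact when $q$ divides $k$. Otherwise it is

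$$g^k=g^{k-1}+\nabla F_{\mathcal B_k}(x^k)-\nabla F_{\mathcal B_k}(x^{k-1}),$$

where $F_{\mathcal B_k}$ is a mini-batch average. If each $\nabla F_i$ is $L_F$-Lipschitz, then on every sample path and for all batch sizes,

$$\|g^k-\nabla F(x^k)\|\le L\sum_{j=\max\{0,k-q\}}^{k-1}\|x^{j+1}-x^j\|,\tag{1}$$

with $L=2L_F$. Exact gradients satisfy (1) with $L=0$.

## 3 The Han–Powell method

The direction $d^k$ and multiplier $\lambda^k$ of the SQP subproblem solve

$$B^kd^k+g^k+J_h(x^k)^\top\lambda^k=0,\qquad h(x^k)+J_h(x^k)d^k=0.\tag{2}$$

Fix $\delta\in(0,1)$; Powell's value is $\delta=1/5$. Given a step $s$ and a vector $y$, put $b=s^\top Bs$ and

$$\theta=\begin{cases}1,&s^\top y\ge\delta b,\\ (1-\delta)b/(b-s^\top y),&s^\top y<\delta b,\end{cases}\qquad \hat y=\theta y+(1-\theta)Bs.$$

The update is

$$\boxed{\operatorname{DBFGS}_\delta(B,s,y)=B-\frac{Bss^\top B}{b}+\frac{\hat y\hat y^\top}{s^\top\hat y}.}\tag{3}$$

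It preserves positive definiteness, maps $s$ to $\hat y$, and multiplies the determinant by $s^\top\hat y/b$. In a *damped* step, meaning $\theta<1$, this factor equals $\delta$.

The line search uses $\Phi_k(x)=F(x)+\sum_i\rho_{k,i}|h_i(x)|$, with weights $\rho_{k,i}\ge0$, and the Armijo test

$$\Phi_k(x^k+\alpha d^k)\le\Phi_k(x^k)+\sigma\alpha\Big((g^k)^\top d^k-\sum_i\rho_{k,i}|h_i(x^k)|\Big).\tag{4}$$

**Algorithm 1.** Given $x^0$ and $B^0\succ0$, repeat for $k=0,1,\dots$:

1. Solve (2) and choose the weights $\rho_{k,i}$.
2. Backtrack from $\alpha_k=1$ until (4) holds, and set $x^{k+1}=x^k+\alpha_kd^k$.
3. Set $y^k=g^{k+1}-g^k+(J_h(x^{k+1})-J_h(x^k))^\top\lambda^k$.
4. Set $B^{k+1}=\operatorname{DBFGS}_\delta(B^k,x^{k+1}-x^k,y^k)$.

The unit step is accepted for every choice of weights if

$$F(x^k+d^k)-F(x^k)\le\sigma(g^k)^\top d^k<0,\qquad |h_i(x^k+d^k)|\le(1-\sigma)|h_i(x^k)|\quad\text{for all }i.\tag{5}$$

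The unit-step iteration is invariant under affine changes of variables, with $B$ transformed as a quadratic form. It is also invariant under rescaling a constraint, and under multiplying $F$, $g^k$ and $B^k$ by one positive constant. Its formulas remain smooth near a singular $B$, provided that the linear system (2) is nonsingular, $b>0$ and $s^\top y\ne\delta b$.

## 4 Convergence Analysis

In this section $x=(t,w)\in\mathbb R^2$ and there is one constraint. We first find a self-similar run of a model problem, then make it attracting, and finally place ever smaller copies of the model along a sequence tending to the origin. Sections 4.1–4.3 use the following assumptions.

**Assumption 1 (Parameters).** $0<\delta<1$ and $0<\sigma<1-\sqrt\delta$.

For $\delta=1/5$, this allows every $\sigma\le1/2$.

**Assumption 2 (Objective).** $F$ is twice continuously differentiable near the origin, and either

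- (i) $\partial_tF(0)=0$ and $\partial_t^2F(0)>0$, or
- (ii) $\partial_tF(0)\ne0$.

**Assumption 3 (Gradient estimates).** Inequality (1) holds with fixed $L$ and $q$.

Our constraint will be $h=w-\varphi(t)$ with $\varphi$ flat at $0$. The origin is then a regular minimizer in case (i), and a feasible non-KKT point in case (ii).

### 4.1 A Self-Similar Run

Put $r=\sqrt\delta$. For $\omega\in(r,1)$, define

$$\Lambda=\frac\omega r,\qquad\gamma=\Lambda-1,\qquad\bar b=\frac{(\omega-r)(1-\omega)}{\omega-\delta}.$$

Let $(a_j)$ be a real sequence with integer period $P$. Choose a smooth $P$-periodic function $\psi$ such that the functions $\varphi_j(t)=\Lambda^{-t}\psi(j+t)$ satisfy

$$\varphi_j(0)=\frac{\omega\Lambda-1+\bar b}{\gamma},\qquad\varphi_j'(0)=-\omega,\qquad\varphi_j''(0)=a_j.\tag{6}$$

This is possible because (6) only prescribes $\psi,\psi',\psi''$ at the integers. Note that $\varphi_{j+1}(t)=\Lambda\varphi_j(t+1)$.

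The $j$th model problem is $\min\{-t:\ w-\varphi_j(t)=0\}$. Let $\mathcal M_j$ be the map on states $Z=(t,w,B)$ that performs one unit-step iteration for this problem and then applies

$$(t,w,B)\mapsto\big(t-1,\ \Lambda w,\ \operatorname{diag}(1,\Lambda^{-1})\,B\,\operatorname{diag}(1,\Lambda^{-1})\big).\tag{7}$$

The change of variables (7) turns the $j$th model problem into the next one.

**Lemma 4.1 (Common fixed point).** *The maps $\mathcal M_j$ have a common fixed point $\bar Z$, near which they are smooth. Its matrix is positive semidefinite of rank one. Near $\bar Z$,*

$$\det B_+=\delta\Lambda^{-2}\det B.\tag{8}$$

*On the invariant hypersurface $\det B=0$, local coordinates are $(t,s,\lambda,\beta)$, where $s$ is the first component of the step, $\lambda$ is the multiplier and $\beta=B_{22}$. In these coordinates $\bar Z=(0,1,1,1/\bar b)$, and $\mathcal M_j$ is*

$$t_+=t+s-1,\quad\lambda_+=\frac{\lambda\chi}{\Lambda(\chi-c)},\quad\beta_+=\frac{\beta\chi^2}{\delta\Lambda^2},\quad s_+=\frac{\lambda_+^2}{\beta_+}+\Lambda\lambda_+R,\tag{9}$$

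*where $b=\lambda^2/\beta$ and*

$$c=\lambda\big(\varphi_j'(t+s)-\varphi_j'(t)\big),\quad R=\varphi_j(t+s)-\varphi_j(t)-s\varphi_j'(t),\quad\chi=\frac{\delta b+sc}{b+sc}.$$

*Proof.* Write $B=\beta(\xi,-1)^\top(\xi,-1)$ and $h=w-\varphi_j(t)$. System (2) says that $d=(s,\varphi_j'(t)s-h)$ and $Bd=(1+\lambda\varphi_j'(t),-\lambda)$. Hence

$$\xi=\varphi_j'(t)+1/\lambda,\qquad d^\top Bd=\lambda^2/\beta=b,\qquad s=b-\lambda h.\tag{10}$$

These relations recover $(w,\xi)$ from $(t,s,\lambda,\beta)$ and conversely. The curvature of $B$ along the tangent $(1,\varphi_j'(t))$ is $1/b>0$, so (2) is nonsingular.

We have $y=(-c,0)$. When $sc>0$, the step is damped and $1-\theta=\chi$. The first two terms in (3) cancel, and $\hat y=(\chi\lambda\xi-\theta c,-\chi\lambda)$. Before (7) is applied, the new matrix therefore has parameters

$$\beta'=\beta\chi^2/\delta,\qquad\xi'=\xi-\frac{\theta c}{\chi\lambda}=\varphi_j'(t+s)+\frac{\chi-c}{\chi\lambda},$$

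and the new constraint value is $-R$. Applying (7) and (10) gives (9).

At $(0,1,1,1/\bar b)$, condition (6) gives

$$c=\omega-r=r\gamma,\qquad\chi=\omega,\qquad R=(1-\bar b)/\Lambda,\qquad h=\bar b-1.\tag{11}$$

Thus the point is fixed by (9). By (6) and (10), it represents the same state for every $j$. All nearby steps are damped, which proves (8). ∎

### 4.2 Stabilization by Constraint Curvature

The numbers $a_j$ do not affect $\bar Z$, but they do affect its stability. We choose them by a special case of the nullification theorem of [1], for which we include a proof. Polynomials in $z$ act on sequences through the shift $(zp)_j=p_{j+1}$.

**Lemma 4.2 (Nullification).** *Let $N$ and $D$ be coprime real polynomials with $\deg D=d$, $\deg N=d-1$ and $N(0)\ne0$. There is a sequence $(a_j)$, with some period $P$, such that every solution of*

$$(Dp)_j=a_j(Np)_j,\qquad j\ge0,$$

*vanishes for $j\ge P$.*

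*Proof.* The recurrence acts linearly on the windows $(p_j,\dots,p_{j+d-1})$. It suffices to send one given nonzero window to zero by finitely many gains. Indeed, applying this to a vector in the current range lowers the rank of the transition matrix. After at most $d$ rounds that matrix is zero, and we repeat the gains periodically.

With zero gains, $Np$ cannot vanish identically, since coprimality would give $p=0$. After finitely many zero gains and a shift of index, we may therefore assume $(Np)_0\ne0$.

Regard $p_d,\dots,p_{2d-1}$ as free, and set $p_j=0$ for $j\ge2d$. For $1\le j\le d$, the number $(Np)_j$ contains the free variable $p_{j+d-1}$ with a nonzero coefficient. For $d\le j<2d$, it contains $p_j$ with coefficient $N(0)$. A generic choice thus makes $(Np)_j\ne0$ for all $j<2d$. The gains $a_j=(Dp)_j/(Np)_j$ produce this sequence. ∎

**Lemma 4.3 (Robust attraction).** *For every $\omega$ sufficiently close to $1$, the periodic sequence $(a_j)$ can be chosen with the following property. For each small neighborhood $U$ of $\bar Z$, there are an open neighborhood $V$ of $\bar Z$ and $\eta>0$ such that every finite or infinite sequence with*

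$$Z_0\in V,\qquad\|Z_{j+1}-\mathcal M_j(Z_j)\|\le\eta$$

*stays in $U$.*

*Proof.* **Step 1: linearization.** Let $\tau,\nu,\pi,E,Q$ be the sequences of first variations of $t,\log\lambda,\log\beta,\log\chi,\log c$ in (9), taken at $\bar Z$. Put $u_j=a_j\tau_j$ and $\Delta=z-1$. The variation of $s$ is $\Delta\tau$, and that of $R$ is $r\gamma z\tau-u$. With $\kappa=(1-\omega)(\omega-\delta)/(\omega(1-\delta))$, differentiation gives

$$E=\kappa(\Delta\tau+Q-2\nu+\pi),\qquad\Delta\pi=2E,\qquad\Delta\nu=\gamma(Q-E),$$

$$r\gamma(Q-\nu)=(z/\Lambda-1)u,\qquad z\Delta\tau=z\big((1+\bar b)\nu-\bar b\pi\big)+\Lambda(r\gamma z\tau-u).$$

Set $\mu=(1-\kappa)/(2\kappa)$. Eliminating $E$ and $Q$ yields $\mathcal R(z)(\tau,\nu,\pi,u)^\top=0$, where

$$\mathcal R(z)=\begin{pmatrix}\Delta&\Delta/\gamma-2&1-\mu\Delta&0\\0&\omega(\Delta-\gamma)&\omega\gamma\Delta/2&-(\Delta-\gamma)\\z(\Delta-\omega\gamma)&-(1+\bar b)z&\bar bz&\Lambda\end{pmatrix}.$$

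As $\varepsilon=1-\omega\to0$,

$$\mu\sim\frac1{2\varepsilon},\qquad\bar b\sim\frac{\varepsilon}{1+r},\qquad\gamma\to\frac1r-1>0.\tag{12}$$

**Step 2: for small $\varepsilon$, $\mathcal R(z)$ has rank three at every $z\in\mathbb C$.** Let $(A,A',A'')\ne0$ be a left null vector. The last column gives $A'(\Delta-\gamma)=\Lambda A''$. If $A''=0$, the first two columns force $A=0$, and the last two then force $A'=0$. So we may take $A''=1$, and the first three columns give

$$A\Delta+z(\Delta-\omega\gamma)=0,\qquad A(\Delta/\gamma-2)+\omega\Lambda-(1+\bar b)z=0,\tag{13}$$

$$(\Delta-\gamma)\big(A(1-\mu\Delta)+\bar bz\big)+\omega\gamma\Lambda\Delta/2=0.\tag{14}$$

Suppose that solutions exist along a sequence $\varepsilon\to0$. Eliminating $A$ from (13) gives a monic cubic in $z$ with bounded coefficients. Hence $z$ is bounded, and by (13) so is $A$. Pass to a convergent subsequence.

Dividing (14) by $\mu$ shows that the limit satisfies $A\Delta(\Delta-\gamma)=0$. By the first equation of (13), it satisfies $z(\Delta-\gamma)^2=0$. The value $z=0$ would give $A=0$ and contradict the second equation. The limit is therefore $(A,z)=(0,\Lambda)$.

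At this point the Jacobian of (13) with respect to $(A,z)$ has rows $(\gamma,\Lambda)$ and $(-1,-1)$, so its determinant is $1$. The implicit function theorem gives $A=O(\varepsilon)$ and $\Delta-\gamma=O(\varepsilon)$. The first term of (14) is then $O(\varepsilon)$, while the second has a positive limit. This is a contradiction.

**Step 3: the hypotheses of Lemma 4.2.** Let $M(z)$ be the vector of signed $3\times3$ minors of $\mathcal R(z)$. By Step 2, it spans the kernel at every $z$. Denote its first and last entries by $N$ and $D$.

Up to sign, $D$ has leading term $\omega(\mu+\frac12)z^4$. Moreover $\deg N\le3$, and $N/\mu$ tends coefficientwise to $\pm\Delta(\Delta-\gamma)^2$. For small $\varepsilon$, we thus have $\deg N=3$ and $N(0)\ne0$.

At a common zero of $N$ and $D$, the kernel would contain a vector $(0,\nu,\pi,0)\ne0$. Since $z\ne0$, the third row makes $(\nu,\pi)$ proportional to $(\bar b,1+\bar b)$. The second row gives

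$$\Delta=\frac{2\gamma\bar b}{2\bar b+\gamma(1+\bar b)}\sim2\bar b,$$

and the first row then requires $\mu\Delta\to1$. But (12) gives $\mu\Delta\to1/(1+r)$. Hence $N$ and $D$ are coprime for small $\varepsilon$.

**Step 4: attraction.** Take $(a_j)$ from Lemma 4.2. By Bézout's identity, a polynomial row can be appended to $\mathcal R$ to give a matrix with determinant $\pm1$. Its inverse is polynomial, with last column $\pm M$. Every solution of the linearized equations therefore has the form $M(z)p$ for a scalar sequence $p$.

The relation $u_j=a_j\tau_j$ becomes $(Dp)_j=a_j(Np)_j$, so all variations vanish for $j\ge P$. Thus the derivative of $\mathcal M_{P-1}\circ\dots\circ\mathcal M_0$ at $\bar Z$ vanishes on the tangent space of $\det B=0$. By (8), its remaining eigenvalue is $(\delta\Lambda^{-2})^P<1$.

In a suitable norm, the composition consequently maps a small ball $V$ into a strictly smaller concentric ball. For $V$ small enough, the intermediate images lie in a compact subset of the interior of $U$. By continuity, sufficiently small errors in the $P$ steps still leave the intermediate states in $U$ and the final state in $V$. ∎

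### 4.3 Arbitrarily Slow Convergence

**Lemma 4.4 (Slow parametrization).** *For any positive sequence $\epsilon_k\to0$, there is a smooth increasing function $T:[0,\infty)\to[-1,0)$ with $T(u)\to0$ and $|T(k)|/\epsilon_k\to\infty$. For every $j\ge0$, the ratio $T^{(j+1)}(u)/T^{(j)}(u)$ is bounded and tends to zero as $u\to\infty$.*

*Proof.* Choose integers $1\le n_1<n_2<\cdots$ with $\epsilon_k\le4^{-i}$ for $k\ge n_i$, and set

$$T(u)=-\sum_{i\ge1}2^{-i}e^{-u/n_i}.$$

For $n_i\le k<n_{i+1}$, we have $|T(k)|\ge2^{-i-1}/e$. Each ratio $-T^{(j+1)}/T^{(j)}$ is a weighted mean of the numbers $1/n_i$. The weight of any fixed $i$ tends to zero, because the next term decays more slowly. ∎

**Theorem 4.1 (Arbitrarily slow convergence from an open set).** *Let Assumption 1 hold, and let $\epsilon_k\to0$ be any positive sequence. There is a compactly supported $\varphi\in C^\infty(\mathbb R)$, flat at $0$ and as small as desired in any given $C^j$ norm, with the following property.*

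*Let $h(t,w)=w-\varphi(t)$, let $F$ satisfy Assumption 2, and fix $L$, $q$ and a neighborhood of the origin. There is a nonempty open set of pairs $(x^0,B^0)$, with $x^0$ in that neighborhood and $B^0\succ0$, from which Algorithm 1 satisfies*

$$\boxed{\alpha_k=1\ \text{ for all }k,\qquad x^k\to0,\qquad\frac{\|x^k\|}{\epsilon_k}\to\infty.}$$

*This holds for all penalty weights and all gradient estimates satisfying Assumption 3.*

*Proof.* **The constraint.** Choose $\omega$ so close to $1$ that Lemma 4.3 applies, $\bar b<1$ and $1/\Lambda<1-\sigma$. Take $\psi$ from (6) with the gains of that lemma, take $T$ from Lemma 4.4, and put $\ell=T'$. Let $\zeta$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large $u_0$, define

$$\varphi(T(u))=\zeta(u-u_0)\,\ell(u)\,\Lambda^{-u}\psi(u).$$

Extend $\varphi$ by zero to $t<-1$ and to $t=0$, and then evenly to $\mathbb R$.

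Since $d/dt=\ell^{-1}d/du$, Lemma 4.4 gives $|\varphi^{(j)}(T(u))|\le C_j\ell(u)^{1-j}\Lambda^{-u}$, with $C_j$ independent of $u_0$. This bound tends to zero because $\ell'/\ell\to0$. Hence $\varphi$ is smooth and flat at $0$, and each of its $C^j$ norms tends to zero as $u_0\to\infty$.

**Rescaling.** In case (ii) we may assume $\partial_tF(0)<0$, since $\varphi$ is even. Put $\ell_K=\ell(K)$ and $f_K=-\partial_tF(T(K),0)$. In both cases, $f_K$ is at least a positive constant times $|T(K)|$ for large $K$. Therefore

$$\frac{\ell_K}{f_K}\to0,\qquad\frac{\Lambda^{-K}}{f_K}\to0,\qquad\frac{\ell_{K+1}}{\ell_K}\to1,\qquad\frac{f_{K+1}}{f_K}\to1.\tag{15}$$

Let $K_0$ be a large multiple of $P$. At iteration $k$, put $K=K_0+k$ and use the coordinates

$$t=T(K)+\ell_K\hat t,\qquad w=\ell_K\Lambda^{-K}\hat w.$$

Divide $h$ by $\ell_K\Lambda^{-K}$, and divide $F$ and the quadratic form $B^k$ by $f_K\ell_K$. Call the resulting state $Z_k$. As $K\to\infty$, the following statements hold uniformly on bounded sets of rescaled states.

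1. The rescaled constraint differs from $\hat w-\varphi_K(\hat t)$ by $o(1)$ in $C^1$. This follows from $\ell(K+v)/\ell_K\to1$ and $\ell'(K+v)/\ell_K\to0$ for bounded $v$.
2. The change of coordinates from $K$ to $K+1$ tends to (7), by (15) and $(T(K+1)-T(K))/\ell_K\to1$.
3. A vector $g=\nabla F(T(K),0)+O(\ell_K)$ becomes $(g_1/f_K,\ \Lambda^{-K}g_2/f_K)=(-1,0)+o(1)$.

**Induction.** By (11), the model step at $\bar Z$ decreases the objective by $1$ and multiplies a nonzero constraint value by $1/\Lambda$. It therefore satisfies (5) strictly. Choose a small compact neighborhood $U$ of $\bar Z$ on which this remains true for every $j$. Take $V$ and $\eta$ from Lemma 4.3, and let $Z_0\in V$ have a positive-definite matrix. Such states form a nonempty open set.

Suppose $Z_0,\dots,Z_k\in U$. The last $q$ steps have length $O(\ell_K)$, so (1) shows that statement 3 applies to $g^k$. The rescaled solution of (2) is thus within $o(1)$ of the model solution. Statement 3 also applies to $\nabla F$ along the step. Hence (5) holds and the unit step is accepted.

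Now (1) shows that statement 3 applies to $g^{k+1}$ as well. Continuity of (3) gives $Z_{k+1}=\mathcal M_k(Z_k)+o(1)$. These errors are uniform in $k$ and in the gradient estimates as $K_0\to\infty$. For $K_0$ large they are at most $\eta$, and Lemma 4.3 gives $Z_{k+1}\in U$.

Consequently $x^k=(T(K_0+k),0)+O(\ell_{K_0+k})$ for all $k$. Since $T'/T\to0$, we obtain $\|x^k\|\sim|T(k)|$. Increasing $K_0$ places $x^0$ in the prescribed neighborhood. ∎

**Corollary 4.1 (Identity initialization).** *Under Assumption 1, for every positive sequence $\epsilon_k\to0$ there are a strictly convex quadratic objective on $\mathbb R^2$ and a smooth constraint with the following property. With $B^0=I$ and every $x^0$ in a nonempty open set, Algorithm 1 converges to a regular global minimizer $x^\star$, and $\|x^k-x^\star\|/\epsilon_k\to\infty$.*

*Proof.* Apply Theorem 4.1 to $F=\frac12\|x\|^2$. Fix a matrix $B^0$ occurring in the open set, and use $(B^0)^{1/2}x$ as the new variable. ∎

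### 4.4 Failure of Q-Superlinear Convergence

The matrices in Theorem 4.1 are unbounded. The next result shows that bounding them does not restore a Q-rate.

**Theorem 4.2 (No multi-step Q-rate).** *Let $\delta\le1/2$ and $\sigma<1/2$, fix a penalty weight $\rho>0$, and let $J\in\{1,2,\dots,\infty\}$. There are $f,a\in C^\infty(\mathbb R^2)$, flat at the origin, such that the following holds for*

$$F(x)=\tfrac12(t^2-w^2)+f(x),\qquad h(x)=w+a(x).$$

*From $B^0=I$ and from starting points arbitrarily close to the regular minimizer $0$, Algorithm 1 with exact gradients takes unit steps and converges to $0$. Moreover:*

1. *If $J<\infty$, the matrices are bounded and uniformly positive definite on the null spaces of $J_h(x^k)$, yet $\limsup_k\|x^{k+J}\|/\|x^k\|>0$.*
2. *If $J=\infty$, the matrices are unbounded and $\limsup_k\|x^{k+j}\|/\|x^k\|=1$ for every $j$.*

*Proof.* At each iterate we prescribe $f=0$, $\nabla a=0$, and small values of $a$ and $p=\nabla f$. Then $\nabla h=e_2$ at all iterates, and $y^k$ does not depend on the multiplier. With $W=\operatorname{diag}(1,-1)$, the unit step from $x$ to $x_+$ is determined by

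$$w_+=-a(x),\qquad e_1^\top\big(Bx_++(W-B)x+p\big)=0.\tag{16}$$

The data at a new point are provisionally zero. A later choice of $p$ also changes $B$, through the preceding secant pair, and we account for this below. Call $(x,B)$ *exact* if $e_1^\top(B-W)x=0$. With zero data, the step from an exact pair lands at the origin.

The run consists of cycles. A cycle starts at $x=(t,0)\ne0$ with $B=\operatorname{diag}(1,S)$, where $0<S\le1$. This point is either the initial point, or was reached from some $(t_-,0)\ne0$ by a step with $s^\top y>\delta b$. We describe a cycle for finite $J$, writing $\mathbf 1=(1,1)^\top$.

**Phase 1: leaving the axis.** For a small $\zeta>0$, we seek $p$ such that $x_+=\zeta\mathbf 1$ satisfies (16) and $e_1^\top(B_+-W)\mathbf 1=0$. The preceding secant equation gives $Be_1=e_1+p/(t-t_-)$. At $\zeta=0$, the new one gives $B_+e_1=e_1+p/t$. The two conditions at $\zeta=0$ are therefore

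$$\frac{t_-}{t_--t}\,p_1=0,\qquad\frac{p_1+p_2}{t}=0.$$

At an initial point, the first condition is simply $p_1=0$. The implicit function theorem gives a solution $p=O(\zeta)$. The new pair is exact, and $B_+\to\operatorname{diag}(1,S)$ as $\zeta\to0$.

**Phase 2: $J$ damped steps.** Define $C_0=\operatorname{diag}(1,S)$ and $C_{j+1}=\operatorname{DBFGS}_\delta(C_j,\mathbf 1,W\mathbf 1)$. Since $\mathbf 1^\top W\mathbf 1=0$, these updates are damped. Induction gives

$$e_1^\top C_j\mathbf 1=1,\qquad\mathbf 1^\top C_j\mathbf 1=\delta^j(1+S),\qquad\det C_j=\delta^jS.$$

Computing the determinant in the basis $e_1,\mathbf 1$ yields

$$(C_j)_{11}=\frac{\delta^{-j}+S}{1+S}.\tag{17}$$

Suppose that $(x,B)$ is exact, $B$ is close to $C_j$, the direction of $x$ is close to $\mathbf 1$, and $x$ is much shorter than the preceding step $s_-$. At $p=x_+=0$, the derivative of the second equation of (16) with respect to $p_1$ is $1+O(\|x\|/\|s_-\|)\ne0$. Every sufficiently small target $x_+$ can therefore be reached with data of size $O(\|x_+\|)$. The matrix $B_+$ depends smoothly on the target and is close to $C_{j+1}$.

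If $j+1<J$, choose $x_+=\zeta(\xi,1)$ so that the new pair is exact. At $\zeta=0$, the required equation is $((B_+)_{11}-1)\xi+(B_+)_{12}=0$. It has a simple root near $1$, by (17) and $e_1^\top C_{j+1}\mathbf 1=1$, and this root persists for small $\zeta$. If $j+1=J$, choose $x_+=(\zeta,0)$.

Taking each successive $\zeta$ small enough, we return to the axis with $B$ as close to $C_J$ as desired. In particular, we can arrange $\delta^{1-J}<B_{11}<\delta^{-J}$ and $\det B/B_{11}<S$.

**Phase 3: $J$ slow steps.** Keep the data zero. A step along the axis has $y=s$, leaves $\det B/B_{11}$ unchanged, and satisfies

$$t_+=(1-1/B_{11})\,t,\qquad(B_+)_{11}=\max\{1,\delta B_{11}\}.$$

The $J$th such step has $s^\top y>\delta b$ and gives $B_+e_1=e_1$. A new cycle can then begin.

By (17), the values of $B_{11}$ used in Phase 3 can be kept above a constant greater than $1$ that depends only on $\delta$ and $J$. The error ratio over this phase is therefore bounded away from zero. Throughout the cycle, $Be_1$ and $\det B/B_{11}$ are bounded in terms of $\delta$ and $J$, and $B_{11}\ge1/2$. This gives assertion 1. For assertion 2, use cycles with $J=1,2,3,\dots$. The norms of the iterates decrease, and the error ratio over the first $j$ steps of Phase 3 tends to $1$.

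**Line search and smoothness.** With zero data, an axis step with $B_{11}\ge1$ achieves at least half of the decrease predicted by the directional derivative. It thus passes (4) strictly, and so does the nearby step of Phase 1. In Phase 2, the actual and predicted decreases are both $\rho|w|(1+o(1))$. Later small changes of the data preserve these strict inequalities.

Realize the data at each point by bump functions in a ball that avoids the origin, the other iterates already constructed, and the earlier balls. Fix this ball before choosing $\zeta$. Then take $\zeta$ so small that later iterates avoid all existing balls and the $i$th bump has $C^i$ norm at most $2^{-i}$. The sums $f$ and $a$ converge in $C^\infty$ and are flat at the origin.

Finally, interleave countably many runs. At each stage, either start a new run much closer to the origin or add a cycle to an existing run, extending every run infinitely often. This produces arbitrarily close starting points for a single problem. ∎

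## 5 A Polynomial Example

Superlinear convergence can also fail without flat functions. In this section $\delta=1/5$ and gradients are exact. Put $r=1/\sqrt5$, $\omega=16r/9$, $\theta=1-\omega$, and

$$a_1=\tfrac3{28}(1-r)\theta+\tfrac{37}{2268}\big(\tfrac{16}9-r\big)(4+3\omega),\qquad a_2=\tfrac7{18}\big(\tfrac43-r\big)\theta+\tfrac{407}{1458}\big(\tfrac{16}9-r\big)\omega.$$

Expansion gives

$$27a_2-56a_1=\big(\tfrac{16}9-r\big)\frac{137+48\omega}{162}>0.\tag{18}$$

In particular $a_2>2a_1$. Define

$$\nu=-\frac{a_1}{a_2-2a_1},\quad X=1-2\nu,\quad Y=\frac{4+3\omega}7X,\quad c_2=\omega\nu,\quad c_1=\frac Y3-\frac{8c_2}{27}.$$

Then $a_1X+a_2\nu=0$, $c_1\approx2.2773$ and $c_2\approx-1.8595$. Consider

$$\min_{x=(t,v,w)}\ \tfrac12\|x\|^2\quad\text{s.t.}\quad v-t^2=0,\qquad w-c_1t^3-c_2tv=0.\tag{19}$$

The origin is a regular minimizer, with zero multipliers and Lagrangian Hessian $I$.

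**Theorem 5.1 (Linear convergence).** *Let $\sigma<7/16$. There are pairs $(x^0,B^0)$, with $B^0\succ0$ and $x^0$ arbitrarily close to the origin, for which Algorithm 1 applied to (19) takes unit steps for all penalty weights and*

$$\boxed{\|x^{k+1}\|/\|x^k\|\to3/4.}$$

*Proof.* At an iterate with $t>0$, divide the three variables by $t,t^2,t^3$, and divide the objective and the quadratic form $B$ by $t^2$. The constraints keep their form. The objective becomes $\frac12(\hat t^2+\eta\hat v^2+\eta^2\hat w^2)$, where $\eta=t^2$. A unit step followed by this normalization defines a map $\mathcal M$ on states $(\hat v,\hat w,\hat B,\eta)$.

**A fixed point.** Take $\eta=0$ and $D=\operatorname{diag}(1,\frac34,\frac9{16})$. Set

$$\bar x=\Big(1,\ \tfrac89,\ \tfrac{64}{27}\big(\tfrac14c_1+\tfrac5{18}c_2\big)\Big),\qquad\bar s=\tfrac34D\bar x-\bar x.$$

The step $\bar s$ satisfies the linearized constraints. With multipliers $(\nu,1)$, the Lagrangian gradients at $\bar x$ and $\bar x+\bar s$ are

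$$G=\big(\tfrac37\theta X,\ \theta\nu,\ 1\big)^\top,\qquad G'=\big(\tfrac34X-\tfrac9{16}Y,\ \nu-\tfrac34c_2,\ 1\big)^\top.$$

Substitution shows that

$$\theta G'-G=-rD^{-1}G.\tag{20}$$

The numbers $A_i=-G_i\bar s_i$ are

$$A_1=\tfrac3{28}\theta X,\qquad A_2=\tfrac7{18}\theta\nu,\qquad A_3=\tfrac{37}{324}Y+\tfrac{407}{1458}c_2.$$

Put $b=A_1+A_2+A_3$. The relation $a_1X+a_2\nu=0$ reads

$$A_1+\tfrac43A_2+\tfrac{16}9A_3=rb.\tag{21}$$

It follows that $(\frac{16}9-r)b=\theta(27X+56\nu)/324$, which is positive by (18).

Let $\bar B=GG^\top/b$. Then $\bar B\bar s=-G$, so $\bar s$ solves (2). This system is nonsingular, because $G$ has inner product $1$ with the tangent vector whose first entry is $1$.

With $y=G'-G$, the vector $\hat y=\theta y+(1-\theta)\bar B\bar s$ equals $-rD^{-1}G$ by (20). By (21), $\bar s^\top\hat y=\delta b$. Since $0<\theta<1$, this $\theta$ is the damping weight in (3). The updated matrix is $D^{-1}\bar BD^{-1}$, which the normalization returns to $\bar B$. We have found a fixed point near which $\mathcal M$ is smooth.

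**Positive-definite runs.** Let $S=\hat B-\hat B\bar s\bar s^\top\hat B/(\bar s^\top\hat B\bar s)$, regarded as a quadratic form on $\ker G^\top$. The pair $(\hat B\bar s,S)$ gives local coordinates for $\hat B$. The matrix has rank one when $S=0$, and is positive definite when $S\succ0$.

To first order, the first two terms of (3) equal $\hat B-\hat B\bar s\bar s^\top\hat B/(\bar s^\top\hat B\bar s)$. The last term vanishes to first order on the null space of $\hat y^\top$ at the fixed point, which is $D\ker G^\top$. The linearization of $\mathcal M$ therefore induces

$$S\mapsto\Pi^\top S\Pi,\qquad\eta\mapsto\tfrac9{16}\eta,\qquad\text{where }\ \Pi=\big(I+\bar sG^\top/b\big)D\,\big|_{\ker G^\top}.\tag{22}$$

By the matrix determinant lemma, $\Pi$ has characteristic polynomial

$$p(z)=\frac1b\sum_{i=1}^3A_i\prod_{j\ne i}(z-D_{jj}).$$

Equation (21) gives $p(0)=27r/64\in(0,1)$. Also,

$$p(1)=\frac{7A_1}{64b}=\frac{243}{64}\cdot\frac{162\,a_2}{137+48\omega}\in(0,2),$$

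because $a_2<0.37$. Hence $p(-1)=2+2p(0)-p(1)>0$, and both roots lie in the open unit disk. Thus (22) has spectral radius less than one.

We use the stable manifold theorem in the following form [11, Section 5]. At a fixed point of a $C^1$ map, not necessarily invertible, let $E^s$ be the sum of the generalized eigenspaces for eigenvalues of modulus less than one. Then there is a $C^1$ manifold tangent to $E^s$ whose orbits converge to the fixed point.

The differential of the projection onto $(S,\eta)$ is surjective and intertwines the linearization with (22). It annihilates the generalized eigenspaces for eigenvalues of modulus at least one, so it is surjective on $E^s$. The stable manifold therefore contains a state with $S\succ0$ and $\eta>0$. Its orbit is a unit-step run for (19), with positive-definite matrices and $t_{k+1}/t_k\to3/4$. Along it, $\|x^k\|\sim t_k$.

**Line search.** We have $h_1(\bar x)=-1/9$ and $h_2(\bar x)\approx-0.499$. The ratios of successive constraint values thus tend to $9/16$ and $27/64$. The ratio of the change in $F$ to $\nabla F(x^k)^\top d^k$ tends to $7/8$. Hence (5) holds for all large $k$, and we start the run at any such index. ∎

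## 6 Conclusions

For the Han–Powell method, convergence to a regular minimizer with unit steps implies no rate of convergence. The failure persists under perturbation of the initial data, under every penalty rule, and on every SPIDER sample path. Bounded matrices, in turn, do not give a Q-superlinear rate over any prescribed number of steps. Thus the conditions on the matrices in Powell's theorem cannot simply be dropped, and its conclusion cannot be strengthened from R-superlinear to Q-superlinear.

In Theorems 4.1 and 5.1, the initial matrix becomes ill-conditioned as the starting point approaches the solution. These theorems therefore do not exclude local results whose neighborhood depends on $B^0$. They concern Powell's secant vector, without resets or skipped updates. The method of [17] uses different multipliers at the two ends of a step and rejects some secant pairs, and its theorems assume bounded matrices, so they are not contradicted. We leave open whether slow convergence from an open set can occur with analytic data.
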